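# GRAPH LEARNING FROM SMOOTH SIGNALS WITHOUT A MANIFOLD: THE LIMIT FOR LOCALLY DOUBLING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what the log-degree model for graph learning estimates as the number of nodes grows. The node vectors are independent samples in a fixed Euclidean space. Their distribution is assumed only to be atomless and locally doubling outside a closed set of zero capacity. No manifold, density or Poincaré inequality is required, and the model parameters $\alpha,\beta>0$ are arbitrary and fixed. We prove that, after an explicit rescaling of the learned weights, every bounded continuous graph filter converges almost surely to the same filter of the canonical (Cheeger) Laplacian of the distribution. If the distribution is also rectifiable, the learned Laplacian converges without rescaling, with diffusion coefficient $\alpha/(2(d+4))$ where the local dimension is $d$. Eigenvalues and eigenspaces converge as well if the distribution is doubling, has compact support, and its Laplacian has discrete spectrum. Counterexamples show that the capacity condition cannot be dropped, and that without rectifiability the rescaling can be necessary.

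**Index Terms—** Graph Learning, Graph Signal Processing, Continuum Limit, Doubling Measures, Cheeger Energy

## 1. INTRODUCTION

A graph learned from data is usually put to work through its Laplacian, whose filters denoise signals and whose eigenvectors embed or cluster the nodes. A standard way to learn the graph is to ask that the observed signals be smooth on it [1]. The log-degree model of Kalofolias [2] does so with a logarithmic barrier on the degrees and a Frobenius penalty. Wang, Yao, Lei and So [3] developed an alternating direction method of multipliers (ADMM) for this model, and further solvers appear in [4, 5]. These works compute the minimizer efficiently. They leave open which property of the data distribution it estimates.

For graphs built from a prescribed kernel, the corresponding question has been studied extensively. With a suitable bandwidth and normalization, their Laplacians converge on Euclidean domains [6] and on smooth manifolds [7, 8], where nearly minimax rates are known [9]. Lu [10] treats boundaries and certain singularities, and asks which metric measure spaces admit such a limit. Later work covers non-collapsed Ricci limit spaces [11] and intersecting smooth manifolds [12].

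Less is known without such geometric structure. Divol [13] compares empirical and population operators at a fixed bandwidth under a coarse Poincaré condition. On doubling spaces, discrete and nonlocal energies have subsequential limits comparable to the Cheeger energy [14, 15], but these results do not identify the limit; see the discussion in [12]. For weights produced by an optimization problem, the closest work is that of Zhang et al. [16] on quadratically regularized transport. They prove pointwise consistency on uniformly sampled smooth manifolds after replacing the optimal dual variables by a constant.

In this paper, we identify the limit of the exact minimizer of the log-degree model. The node vectors are drawn independently from an atomless distribution that is locally doubling outside a closed set of zero capacity. We show that each learned row has an effective diffusion coefficient, which equals $\beta/8$ times its squared norm. Once this coefficient is divided out, graph filters converge to those of the Laplacian of the distribution, even when the support is fractal. For rectifiable distributions the coefficient tends to $\alpha/(2(d+4))$, so the unmodified output of the model already converges. We know of no published result that identifies the limit of a sampled graph Laplacian under a doubling condition alone.

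The proof has three steps. First, blow-ups of the distribution are translation invariant in the directions that carry Dirichlet energy. Second, the logarithmic barrier forces the dual variables to inherit this invariance. Third, the Frobenius penalty makes the weights parabolic along every invariant line, and this determines their second moment.

## 2. PROBLEM FORMULATION

Consider $n$ signals on $s\ge2$ nodes. Let $x_i\in\mathbb R^n$ collect the values at node $i$, and let $D_{ij}=|x_i-x_j|^2$. The log-degree model is

$$
\begin{aligned}
\min_{W\in\mathbb R^{s\times s}}\;&\|W\circ D\|_{1,1}-\alpha\mathbf 1^\top\log(W\mathbf 1)+\frac\beta2\|W\|_F^2\\
\text{s.t. }\;&W\ge0,\quad W=W^\top,\quad \operatorname{diag}(W)=0 .
\end{aligned}\tag{1}
$$

From now on, $W$ is the minimizer, $\deg_i=\sum_jW_{ij}$, and $L=\operatorname{Diag}(W\mathbf 1)-W$.

The vectors $x_1,x_2,\dots$ are independent with law $\mu$, whose support is $\mathcal M$. We fix $n$ and $\alpha,\beta>0$, and let $s\to\infty$. Balls $B(x,t)$ are closed. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. On $\mathbb R^s$ we use $\langle u,v\rangle_s=s^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|_s$. A function is identified with its vector of values at the nodes when needed.

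**Assumption 1.** *The measure $\mu$ has no atoms, and there is an open set $\Omega\subseteq\mathbb R^n$ with $\mu(\Omega)=1$ such that:*

*(a) (Local doubling.) For each compact $K\subseteq\mathcal M\cap\Omega$, there is $C_K$ with $\mu(B(x,2t))\le C_K\,\mu(B(x,t))$ for all $x\in K$ and $t>0$.*

*(b) (The complement has zero capacity.) There are $\zeta_m\in C_c^1(\Omega)$ with $0\le\zeta_m\le1$, $\zeta_m\to1$ $\mu$-a.e., and $\|\nabla\zeta_m\|\to0$.*

By compactness, it suffices to check (a) for small $t$. Condition (b) is automatic if $\Omega=\mathbb R^n$.

We call $\mu$ *rectifiable* if it is carried by countably many disjoint Borel sets with the following property. Each set lies in a $C^1$ submanifold, and on that set $\mu$ is absolutely continuous with respect to the volume of the submanifold. The dimensions may differ, and $d(x)$ denotes the dimension at $x$.

Every $\mu$ has a Laplacian, defined by relaxation [17]. Let $\mathcal G$ be the closure of $\{(f,\nabla f):f\in C_c^1(\mathbb R^n)\}$ in $L^2(\mu)\times L^2(\mu;\mathbb R^n)$. For a Borel function $k$ bounded between positive constants, set

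$$
\mathcal E_k(u)=\min\Big\{\int k|\xi|^2\,d\mu:(u,\xi)\in\mathcal G\Big\},\tag{2}
$$

with $\min\emptyset=\infty$, and let $\xi_u$ be the minimizer. The domain of $\mathcal E_k$ is the quotient of the Hilbert space $\mathcal G$ by its closed subspace $\{u=0\}$. Hence $\mathcal E_k$ is a closed, densely defined quadratic form, and $u\mapsto\xi_u$ is linear. Let $\mathcal L_k$ be the associated nonnegative self-adjoint operator.

The form $\mathcal E_1$ is the Cheeger energy of $\mu$ [18], up to a conventional factor of $1/2$. For a smooth positive density $\rho$ on a closed manifold, $\mathcal L_1f=-\rho^{-1}\operatorname{div}(\rho\nabla f)$.

For graph Laplacians $L_s$ on the first $s$ nodes, we write $L_s\to\mathcal L_k$ if, for each bounded continuous filter $F:[0,\infty)\to\mathbb R$ and each $y\in L^2(\mu)$,

$$
\|F(L_s)y-F(\mathcal L_k)y\|_s\to0\quad\text{almost surely.}\tag{3}
$$

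This includes Tikhonov denoising and heat diffusion.

## 3. RESCALING ALGORITHM

The rescaling comes from two elementary facts. The first is the optimality condition of (1), which also underlies the dual method of [4]. Put $\theta=\alpha\beta/2$.

**Proposition 1.** *Problem (1) has a unique minimizer. With $r_i=\alpha/(2\deg_i)$, it satisfies*

$$
\beta W_{ij}=(r_i+r_j-D_{ij})_+\quad(i\ne j),\qquad r_i\sum_{j\ne i}(r_i+r_j-D_{ij})_+=\theta.\tag{4}
$$

**Proposition 2.** *Let $\nu$ be a Radon measure on $\mathbb R^n$ and $q$ a continuous function on its support. Suppose that both are invariant under all translations along a unit vector $e$. If $b\in\mathbb R$ and $w(z)=(b+q(z)-|z|^2)_+$ has bounded support, then*

$$
\int(e\cdot z)\,w\,d\nu=0,\qquad 4\int(e\cdot z)^2w\,d\nu=\int w^2\,d\nu.\tag{5}
$$

Proposition 2 requires nothing of $\nu$ in the directions orthogonal to $e$. It suggests defining a diffusion coefficient and a squared gradient at node $i$ by

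$$
\kappa_i=\frac\beta8\sum_jW_{ij}^2,\qquad \Gamma_i(u)=\frac1{2\kappa_i}\sum_jW_{ij}(u_j-u_i)^2.\tag{6}
$$

For positive numbers $a_i$, let $L^a$ be the Laplacian with weights $W_{ij}(a_i+a_j)/2$. Its energy is

$$
E_s(u):=\langle u,L^au\rangle_s=\frac1s\sum_ia_i\kappa_i\,\Gamma_i(u).\tag{7}
$$

The choice $a_i=1$ gives $L$. Algorithm 1 chooses $a_i$ to cancel $\kappa_i$.

> **Algorithm 1** Rescaled Log-Degree Laplacian
>
> **Input:** node vectors $x_1,\dots,x_s$ and any $\alpha,\beta>0$
> 1. Solve (1), for example by the methods of [3–5].
> 2. Compute $\kappa_i$ by (6), and set $a_i=1/(\kappa_i+s^{-1/2})$.
> 3. Return $\widetilde L=L^a$.

Steps 2 and 3 preserve the edge set and take time linear in its size. The term $s^{-1/2}$ only serves to control outliers.

## 4. CONVERGENCE ANALYSIS

Assumption 1 is in force throughout this section, and $K$ denotes a compact subset of $\mathcal M\cap\Omega$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $\mu,\alpha,\beta,K$, but not on $s$ or on the point of $K$. The length scale selected by the model turns out to be

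$$
h(x)=\inf\{t>0:s\,t^4\mu(B(x,t))\ge1\},\qquad h_i=h(x_i).\tag{8}
$$

We first match the sample to $\mu$ below this scale, in the spirit of the transport maps of [6].

**Lemma 1.** *Let $\eta=1/\log s$. Almost surely there are, for each $s$, disjoint Borel sets $V_i\subseteq\mathcal M\cap B(x_i,\eta h_i)$, $1\le i\le s$, with the following property. For every $K$ and all large $s$, they cover $K$, and $|s\mu(V_i)-1|\le\eta$ whenever $x_i\in K$.*

We work on this event and write $i(x)$ for the index with $x\in V_{i(x)}$. The next lemma shows that the learned graph is essentially local.

**Lemma 2.** *For every $K$ there is $\tau>0$ such that the following hold for all large $s$ and all $x_i\in K$.*

*(a) $r_i\asymp h_i^2$ and $\kappa_i\asymp1$.*

*(b) Each edge at $i$ is either* short, *of length at most $Ch_i$, or* long, *of length greater than $\tau$. The long edges meeting $K$ have total weight at most $C$ and maximum weight $o(1)$.*

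*(c) If $x_j\in K$ and $|x_i-x_j|\le h_i$, then $|r_i-r_j|\le Ch_i|x_i-x_j|+Ch_i^4$.*

A *tangent measure* at $x$ is a vague limit of $\mu(x+t\,\cdot)/\mu(B(x,t))$ along a sequence $t\to0$. There may be many at one point. The central step is that the dual variables inherit their translation symmetries.

**Lemma 3.** *Fix $x\in\mathcal M\cap\Omega$, and put $h=h(x)$, $z_j=(x_j-x)/h$ and $q_j=r_j/h^2$. Every subsequence has a further subsequence along which $h^4\sum_j\delta_{(z_j,q_j)}$ converges vaguely to the image of a measure $\nu$ under $z\mapsto(z,q(z))$, and $q_{i(x)}\to q(0)$. Here $\nu$ is a positive multiple of the tangent measure obtained along $t=h$, and $q>0$ is continuous on $\operatorname{supp}\nu$ and solves*

$$
q(z)\int\big(q(z)+q(z')-|z-z'|^2\big)_+\,d\nu(z')=\theta.\tag{9}
$$

*Every translation that preserves $\nu$ also preserves $q$.*

Call $e\in\mathbb R^n$ *flat at $x$* if every tangent measure at $x$ is invariant under all translations along $e$. The flat vectors form a linear subspace. For $x_i\in K$, define

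$$
A_i=\frac1{2\kappa_i}\sum_{j:\ ij\text{ short}}W_{ij}(x_j-x_i)(x_j-x_i)^\top .
$$

**Lemma 4.** *(a) If $\mathcal E_k(u)<\infty$, then $\xi_u(x)$ is flat at $\mu$-a.e. $x$.*

*(b) The matrices $A_i$ are uniformly bounded on $K$. If $e$ is flat at $x\in\mathcal M\cap\Omega$, then $e^\top A_{i(x)}e\to|e|^2$.*

*(c) If $\mu$ is rectifiable, then $\kappa_{i(x)}\to\alpha/(2(d(x)+4))$ for $\mu$-a.e. $x$.*

Part (a) is essentially due to Fragalà and Mantegazza [19]. Parts (a) and (b) bound the graph energy from above. For the matching lower bound, we interpolate with the squares of the weights. This adapts the integrated-kernel device of [7, 8].

**Lemma 5.** *Fix $K$ and a sufficiently small $\delta>0$. For large $s$, there is a linear map from $u\in\mathbb R^s$ to functions $v$ that are $C^1$ near $K$, with $|v|\le\max_j|u_j|$, such that for $x\in K$, $i=i(x)$ and $e\in\mathbb R^n$,*

$$
|v(x)-u_i|\le C_\delta h(x)\,\Gamma_i(u)^{1/2},\qquad |e\cdot\nabla v(x)|\le\omega_s(x,e)\,\Gamma_i(u)^{1/2}.\tag{10}
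$$

*The function $\omega_s$ is Borel, independent of $u$, and at most $C_\delta|e|$. If $e$ is flat at $x$, then $\limsup_s\omega_s(x,e)\le(1+C\delta)|e|$, with $C$ independent of $\delta$.*

These lemmas lead to our main result.

**Theorem 1.** *Let $\mu$ satisfy Assumption 1, and fix any $\alpha,\beta>0$.*

*(a) The output of Algorithm 1 satisfies $\widetilde L\to\mathcal L_1$ in the sense of (3).*

*(b) If $\mu$ is also rectifiable, then the unmodified Laplacian satisfies $L\to\mathcal L_k$, where*

$$
k(x)=\frac{\alpha}{2(d(x)+4)}.
$$

Neither limit depends on $\beta$, and part (b) involves no normalization in $s$.

**Theorem 2.** *Suppose that Assumption 1 holds with $\Omega=\mathbb R^n$, that $\mathcal M$ is compact, and that $\mathcal L_1$ has compact resolvent. Then, in either case of Theorem 1, the following hold almost surely.*

*(a) For every $l$, the $l$-th smallest eigenvalue of the graph Laplacian converges to that of the limit operator.*

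*(b) Let $\Lambda>0$ lie outside the limit spectrum. Consider the span of the eigenvectors, and the span of the sampled eigenfunctions, with eigenvalues at most $\Lambda$. These spaces eventually have the same dimension, and their principal angles tend to zero.*

For a compactly supported doubling measure, the resolvent is compact whenever $C^1$ functions satisfy a Poincaré inequality

$$
\min_{b\in\mathbb R}\int_{B(x,t)}|f-b|^2\,d\mu\le Ct^2\int_{B(x,Ct)}|\nabla f|^2\,d\mu\qquad(x\in\mathcal M,\ t>0).
$$

Indeed, a cover by balls of radius $t$ with bounded overlap then places every function of unit energy within $Ct$ of a fixed finite-dimensional space.

All proofs are given in Appendix A.

## 5. EXAMPLES AND COUNTEREXAMPLES

### 5.1. Distributions Covered by the Theory

*Noisy data.* The convolution of any distribution with a nondegenerate Gaussian has a positive continuous density. It is therefore locally doubling and rectifiable, and $L\to\frac{\alpha}{2(n+4)}\mathcal L_1$. The limit is the operator of the noisy distribution.

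*Singular shapes.* Consider a finite union of compact Lipschitz submanifolds of a common dimension, with a measurable density bounded between positive constants. This measure is doubling and rectifiable. Boundaries, corners and arbitrary intersections are allowed.

*Mixed dimensions.* Let two compact smooth manifolds, with densities as above, meet in a compact submanifold $Z$ of codimension at least two in each. The $t$-neighborhood of $Z$ has mass $O(t^2)$, so logarithmic cutoffs verify Assumption 1 with $\Omega=\mathbb R^n\setminus Z$. Both components survive in the limit of $L$. In contrast, the unnormalized fixed-bandwidth Laplacian sees only the component of higher dimension [12].

*Fractals.* For the product of Lebesgue measure on $[0,1]$ and the Cantor measure, Theorem 1(a) gives diffusion along the segments. For the Cantor measure alone, $\mathcal L_1=0$, because locally constant functions are dense.

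### 5.2. Limits of the Theory

**Proposition 3.** *Fix any $\alpha,\beta>0$.*

*(a) There is an atomless, compactly supported doubling measure on $\mathbb R^2$ with $\mathcal L_1\ne0$ for which $L\to\frac\alpha{10}\mathcal L_1$ along one subsequence and $L\to\frac\alpha{12}\mathcal L_1$ along another.*

*(b) There is a bounded density on $[-1,1]$ that satisfies Assumption 1(a) with $\Omega=\mathbb R\setminus\{0\}$, for which neither $L$ nor $\widetilde L$ converges to any $\mathcal L_k$.*

By (a), the rescaling cannot be omitted from Theorem 1(a). By (b), a failure of local doubling at a single point can destroy both conclusions if the capacity condition is dropped.

## 6. CONCLUSION AND FUTURE WORK

Under Assumption 1, the rescaled log-degree graph consistently estimates the Laplacian of the data distribution, for any fixed positive parameters. For rectifiable distributions, the unmodified graph does so up to an explicit function of the dimension. The results concern independent node vectors and a fixed number of signals, and they give no rate. They also leave out one case treated for kernel graphs in [12], namely manifolds of different dimensions whose intersection has codimension one in the smaller manifold. That case, and a growing number of signals, are natural next questions.

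## 7. REFERENCES

[1] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[2] V. Kalofolias, "How to learn a graph from smooth signals," in *AISTATS*, 2016.

[3] X. Wang, C. Yao, H. Lei, and A. M.-C. So, "An efficient alternating direction method for graph learning from smooth signals," in *ICASSP*, 2021.

[4] S. S. Saboksayr and G. Mateos, "Accelerated graph learning from smooth signals," *IEEE Signal Process. Lett.*, vol. 28, 2021.

[5] X. Wang, C. Yao, and A. M.-C. So, "A linearly convergent optimization framework for learning graphs from smooth signals," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 9, 2023.

[6] N. García Trillos and D. Slepčev, "A variational approach to the consistency of spectral clustering," *Appl. Comput. Harmon. Anal.*, vol. 45, 2018.

[7] D. Burago, S. Ivanov, and Y. Kurylev, "A graph discretization of the Laplace–Beltrami operator," *J. Spectr. Theory*, vol. 4, 2014.

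[8] N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev, "Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator," *Found. Comput. Math.*, vol. 20, 2020.

[9] N. García Trillos, C. Li, and R. Venkatraman, "Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds," arXiv:2506.00171, 2025.

[10] J. Lu, "Graph approximations to the Laplacian spectra," arXiv:1910.09224, 2019.

[11] M. Inagaki, "Spectral convergence of graph Laplacians with Ricci curvature bounds and in non-collapsed Ricci limit spaces," arXiv:2506.07427, 2025.

[12] L. Bungert and D. Slepčev, "Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions," arXiv:2509.24458, 2025.

[13] V. Divol, "Spectral stability of empirical metric-measure Laplacians," arXiv:2608.23150, 2026.

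[14] L. Ambrosio, M. Colombo, and S. Di Marino, "Sobolev spaces in metric measure spaces: reflexivity and lower semicontinuity of slope," *Adv. Stud. Pure Math.*, vol. 67, 2015.

[15] P. Alonso-Ruiz and F. Baudoin, "Dirichlet forms on metric measure spaces as Mosco limits of Korevaar–Schoen energies," arXiv preprint, 2023.

[16] S. Zhang, G. Mordant, T. Matsumoto, and G. Schiebinger, "Manifold learning with sparse regularised optimal transport," arXiv:2307.09816, 2023.

[17] G. Bouchitté, G. Buttazzo, and P. Seppecher, "Energies with respect to a measure and applications to low dimensional structures," *Calc. Var. Partial Differential Equations*, vol. 5, 1997.

[18] D. Lučić, E. Pasqualetto, and T. Rajala, "Characterisation of upper gradients on the weighted Euclidean space and applications," *Ann. Mat. Pura Appl.*, vol. 200, 2021.

[19] I. Fragalà and C. Mantegazza, "On some notions of tangent space to a measure," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 129, 1999.

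## A. SUPPLEMENTARY PROOFS

Given $K$, fix $\tau>0$ such that $K'=\{x\in\mathcal M:\operatorname{dist}(x,K)\le\tau\}$ lies in $\Omega$. Estimates needed at points near $K$ are applied on the compact set $K'$. Throughout, $s$ is sufficiently large.

### A.1. Proof of Proposition 1

*Proof.* The objective is proper, lower semicontinuous, strictly convex and coercive on the feasible set. It therefore has a unique minimizer, and all degrees are positive there. The derivative in the variable $W_{ij}=W_{ji}$ is $2(D_{ij}-r_i-r_j+\beta W_{ij})$. It is nonnegative at the minimizer and vanishes if $W_{ij}>0$. This gives the first identity, and summing over $j$ gives the second. □

### A.2. Proof of Proposition 2

*Proof.* By invariance, $\nu$ is the product of Lebesgue measure on $\mathbb Re$ and a measure on $e^\perp$. On each line $z=te+z^\perp$ in the support, $w=(A-t^2)_+$ for a constant $A$. Symmetry gives $\int tw\,dt=0$. Integration by parts gives $\int w^2dt=-2\int tww'\,dt=4\int t^2w\,dt$. Now integrate over $z^\perp$. □

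### A.3. Proof of Lemma 1

*Proof.* 1° We first record properties of $h$. By (8), it is 1-Lipschitz and at least $s^{-1/4}$. Doubling gives an exponent $N>0$ such that $\mu(B(x,t'))\le C(t'/t)^N\mu(B(x,t))$ for $x\in K$ and $t\le t'$. Hence, on $K$,

$$
h(x)\le Cs^{-1/(N+4)},\qquad s\mu(B(x,Rh(x)))\asymp_Rh(x)^{-4}\quad\text{for each fixed }R>0 .
$$

For $x,y\in K$, put $t=h(x)+|x-y|\ge h(y)$. Since $B(x,h(x))\subseteq B(y,t)$, we have $h(x)^{-4}\le C(t/h(y))^Nh(y)^{-4}$. With $\gamma=N/(N+4)<1$, this reads

$$
h(y)\le Ch(x)\big(1+|x-y|/h(x)\big)^\gamma .\tag{11}
$$

Because $\gamma<1$, it follows that

$$
|x-y|\le R\max\{h(x),h(y)\}\quad\Longrightarrow\quad h(x)\asymp_Rh(y).\tag{12}
$$

2° Choose a maximal disjoint family of balls $B(y_l,\eta h(y_l)/10)$ with $y_l\in K$. By maximality and the Lipschitz property, the balls $B(y_l,\eta h(y_l)/4)$ cover $K$. Thus there are deterministic disjoint Borel cells $Q_l$ that cover $K$ and satisfy

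$$
\mathcal M\cap B(y_l,\eta h(y_l)/10)\subseteq Q_l\subseteq\mathcal M\cap B(y_l,\eta h(y_l)/4).
$$

Each cell has $s\mu(Q_l)\ge c\eta^Ns^{4/(N+4)}$, so there are at most $s$ cells. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for all large $s$, each cell contains $(1\pm\eta/2)s\mu(Q_l)$ nodes.

Since $\mu$ has no atoms, we can divide each cell into sets $V_i$ of equal measure, one for each of its nodes. The remaining nodes get $V_i=\emptyset$. These sets have the stated properties for $K$.

To treat all $K$ at once, let $K_m=\{x\in\mathcal M:|x|\le m,\ \operatorname{dist}(x,\Omega^c)\ge1/m\}$. For each $s$, use the largest $m\le s$ for which the construction succeeds on $K_m$. □

We will use two consequences. First, comparing balls with unions of the $V_j$ gives, for $x\in K$ and fixed $R>0$,

$$
\#\{j:|x_j-x|\le Rh(x)\}\asymp_Rh(x)^{-4}.\tag{13}
$$

Second, if $g\in L^2(\mu)$ vanishes outside some $K$, then almost surely

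$$
\sup_{\|u\|_s\le1}\Big|\langle g,u\rangle_s-\int g(x)\,u_{i(x)}\,d\mu\Big|\to0.\tag{14}
$$

For $g\in C_c(\Omega)$, this follows from Lemma 1 and uniform continuity. In general, approximate $g$ in $L^2(\mu)$ by a sequence of such functions, and apply the strong law of large numbers to the squared errors.

### A.4. Proof of Lemma 2

*Proof.* 1° Let $x_i\in K'$. If $r_i\ge2h_i^2$, then (4) and (13) give $\theta\ge cr_i^2h_i^{-4}$. Thus $r_i\le Ch_i^2$ on $K'$.

Now let $x_i\in K$. An edge $ij$ of length at most $\tau$ has both ends in $K'$, and $D_{ij}<r_i+r_j$. By (12), $h_i\asymp h_j$. So the edge has length at most $Ch_i$ and weight at most $Ch_i^2$.

2° If $x_i\in K$ and the edge $ij$ is long, then $r_j\ge D_{ij}/2\ge c_0(1+|x_j|)^2$ for a constant $c_0>0$. Let $J$ be the set of all nodes with $r_j\ge c_0(1+|x_j|)^2$.

For $l\ge0$, divide the shell $\{2^l\le1+|x|<2^{l+1}\}$ into $O(1)$ pieces of squared diameter at most $c_04^l/2$. If a piece contains some $j\in J$ and $m$ other nodes, then $\theta\ge mr_j^2/2\ge mc_0^2/2$. Hence each shell contains $O(1)$ nodes of $J$. Each has degree $\alpha/(2r_j)\le C4^{-l}$. Therefore $\sum_{j\in J}\deg_j\le C$, which bounds the total weight of the long edges.

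For a single long edge, put $R=1+|x_j|$. Then $W_{ij}\le\deg_j\le CR^{-2}$. Also, each node $l$ within distance $h_i$ of $x_i$ satisfies $W_{lj}\ge W_{ij}-CRh_i$, by (4). Summing over these nodes and using (13) gives $W_{ij}\le CRh_i+Ch_i^4$. The two bounds together give $W_{ij}\le Ch_i^{2/3}$. This proves (b).

3° By 1°, 2° and (13), we have $\deg_i\le Ch_i^{-2}$ and $\kappa_i\le C$. The first bound gives $r_i\ge ch_i^2$. There are then at least $ch_i^{-4}$ nodes $j\ne i$ with $D_{ij}\le r_i/2$, and each has $\beta W_{ij}\ge r_i/2$. Hence $\kappa_i\ge c$, proving (a).

4° In (c), we have $h_i\asymp h_j$. Suppose that $r_i>r_j+C_1h_i|x_i-x_j|$, with $C_1$ a large constant. By (4), $W_{il}\ge W_{jl}$ for every short edge $jl$ with $l\ne i$. The edge $ij$ counts equally in both degrees, so $\deg_i\ge\deg_j-C$. This gives $r_i-r_j\le Cr_ir_j\le Ch_i^4$. The same argument applies with $i$ and $j$ exchanged. □

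### A.5. Proof of Lemma 3

*Proof.* 1° Let $K$ be a compact neighborhood of $x$ in $\mathcal M\cap\Omega$. The measures $sh^4\mu(x+h\,\cdot)$ are locally bounded, and $sh^4\mu(B(x,h))\asymp1$. Along a subsequence they converge to a positive multiple $\nu$ of a tangent measure, with $0\in\operatorname{supp}\nu$. By Lemma 1, $h^4\sum_j\delta_{z_j}$ has the same limit, and $z_{i(x)}\to0$.

On bounded sets of $z_j$, the values $q_j$ are bounded above and below, by (12) and Lemma 2(a). They are asymptotically equi-Lipschitz there, by Lemma 2(c). The Arzelà–Ascoli argument gives a further subsequence and a continuous $q>0$ on $\operatorname{supp}\nu$ such that $q_j\to q(z)$ whenever $z_j\to z\in\operatorname{supp}\nu$. This proves the stated convergence.

Every $z\in\operatorname{supp}\nu$ is a limit of rescaled nodes. Passing to the limit in (4) gives (9), since the long edges contribute $O(h^2)$ and the missing diagonal term is $O(h^4)$.

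Let $\mathcal N(z)=\{z'\in\operatorname{supp}\nu:q(z)+q(z')>|z-z'|^2\}$. Passing to the limit in (11), (13) and Lemma 2 gives

$$
q(z)\le C(1+|z|)^{2\gamma},\qquad \nu\big(B(z,R\sqrt{q(z)})\big)\asymp_Rq(z)^{-2},\qquad \mathcal N(z)\subseteq B\big(z,C\sqrt{q(z)}\big).\tag{15}
$$

The constants do not depend on $z$, because the approximating nodes eventually lie in $K$.

2° Suppose that translation by $e$ preserves $\nu$. Then $\bar q(z)=q(z+e)$ also satisfies (9) and (15), with constants that may depend on $e$. The middle estimate in (15) implies $q\asymp\bar q$. Indeed, if $\bar q(z)\ge q(z)$, then

$$
cq(z)^{-2}\le\nu\big(B(z,\sqrt{q(z)})\big)\le\nu\big(B(z,\sqrt{\bar q(z)})\big)\le C\bar q(z)^{-2}.
$$

Put $\psi=|q-\bar q|$. At a point where $\bar q(z)\ge q(z)$, divide each copy of (9) by its leading factor and subtract. This gives

$$
\frac{\theta\,\psi(z)}{q(z)\bar q(z)}\le\int_{\mathcal N(z)}\big(\psi(z')-\psi(z)\big)_+d\nu(z')\le\frac C{q(z)^2}\Big(\sup_{\mathcal N(z)}\psi-\psi(z)\Big).
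$$

At the other points, exchange $q$ and $\bar q$. In both cases,

$$
(1+c)\psi(z)\le\sup\{\psi(z'):z'\in\operatorname{supp}\nu,\ |z'-z|\le C(1+|z|)^\gamma\}.
$$

For $R\ge1$, the number $M_R=\sup_z\psi(z)/(R+|z|)^2$ is finite by (15). The last inequality gives

$$
(1+c)M_R\le(1+CR^{\gamma-1})^2M_R.
$$

Since $\gamma<1$, a large $R$ forces $M_R=0$. Hence $q=\bar q$. □

### A.6. Proof of Lemma 4

*Proof.* 1° First let $u=(I+\mathcal L_k)^{-1}y$ with $y\in L^2(\mu)$. Put $\sigma=k\xi_u$ and $g=y-u$. The pair $(u,\xi_u)$ minimizes $\int k|\xi|^2d\mu+\|u-y\|^2$ over $\mathcal G$. Hence

$$
\int\sigma\cdot\nabla f\,d\mu=\int gf\,d\mu\quad\text{for all }f\in C_c^1(\mathbb R^n),\qquad\text{and}\qquad\langle g,u\rangle=\mathcal E_k(u).\tag{16}
$$

Let $x\in\mathcal M\cap\Omega$ be a $\mu$-Lebesgue point of $\sigma$ and $g$. Take $f=t\,\phi((\cdot-x)/t)$ with $\phi\in C_c^1(\mathbb R^n)$, and divide by $\mu(B(x,t))$. By doubling at $x$, letting $t\to0$ gives $\int\sigma(x)\cdot\nabla\phi\,d\nu=0$ for every tangent measure $\nu$. Thus $\sigma(x)$, and hence $\xi_u(x)$, is flat at $x$.

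Such functions $u$ are dense in the form domain. Along a sequence converging in the form norm, the fields $\xi_u$ converge in $L^2$, and so almost everywhere along a subsequence. The flat vectors at a point form a closed set, which proves (a).

2° The bound on $A_i$ follows from Lemma 2 and (13). Let $e$ be a flat unit vector at $x$, and take any subsequence as in Lemma 3. Both $\nu$ and $q$ are invariant along $e$. Put $i=i(x)$ and $w(z)=(q(0)+q(z)-|z|^2)_+$, which has bounded support by (15). The long edges contribute $o(1)$ to $\kappa_i$, so

$$
8\beta\kappa_i\to\int w^2d\nu>0,\qquad \beta\sum_{j:\ ij\text{ short}}W_{ij}\big(e\cdot(x_j-x_i)\big)^2\to\int(e\cdot z)^2w\,d\nu .
$$

By (5), $e^\top A_ie\to1$. Every subsequence has such a further subsequence, so (b) follows.

3° Suppose that the measure $\nu$ in Lemma 3 is a multiple of Lebesgue measure on a $d$-dimensional subspace. Then $q$ is constant, and (9) gives $\int w\,d\nu=\theta/q$. Polar coordinates give $\int w^2d\nu=\frac{8q}{d+4}\int w\,d\nu$. Along that subsequence, therefore,

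$$
\kappa_{i(x)}\to\frac{\theta}{\beta(d+4)}=\frac\alpha{2(d+4)}.\tag{17}
$$

If $\mu$ is rectifiable, then $\mu$-a.e. $x$ is a $\mu$-density point of its Borel piece. It is also a Lebesgue point, with positive value, of the density of that piece on its submanifold. At such a point, every tangent measure is a multiple of Lebesgue measure on the tangent space. This proves (c). □

### A.7. Proof of Lemma 5

*Proof.* 1° Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. With all sums taken over the nodes in $K'$, define

$$
\chi_j(y)=\chi\Big(\frac{|y-x_j|^2}{\delta^4r_j}\Big),\qquad b(y)=(1-\delta)\frac{\sum_jr_j\chi_j(y)}{\sum_j\chi_j(y)},
$$

$$
w_j(y)=\big(b(y)+r_j-|y-x_j|^2\big)_+,\qquad S=\sum_jw_j^2,\qquad v=\frac1S\sum_jw_j^2u_j .
$$

Fix $x\in K$, write $i=i(x)$ and $h=h(x)$, and evaluate all functions at $x$. By (12), the nodes contributing to $b$ or $\nabla b$ lie within $C\delta^2h$ of $x$. By (13), $\sum_j\chi_j\asymp_\delta h^{-4}$. Lemma 2(c) shows that these nodes have $r_j=(1+O(\delta^2)+o(1))r_i$. For small $\delta$, it follows that

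$$
(1-2\delta)r_i\le b\le(1-\delta/2)r_i,\qquad|\nabla b|\le C_\delta h .
$$

Let $J=\{j:w_j>0\}$. By (12), its nodes lie within $Ch$ of $x$, so $|J|\le Ch^{-4}$ and $w_j\le Ch^2$. Since $|x-x_i|=o(h)$, (4) gives

$$
\beta W_{ij}\ge w_j+\delta r_i/4\qquad(j\in J\setminus\{i\}).\tag{18}
$$

Conversely, $\beta W_{ij}\le w_j+C\delta h^2$ on short edges. Together with Lemma 2, these bounds give

$$
S=(1+O(\delta))\,8\beta\kappa_i\asymp1.\tag{19}
$$

In particular, $v$ is $C^1$ near $K$ and is a convex combination of the $u_j$.

2° Put $U_j=u_j-u_i$ and $\Gamma=\Gamma_i(u)$. By (18) and Cauchy–Schwarz,

$$
\sum_Jw_jU_j^2\le2\beta\kappa_i\Gamma,\qquad\sum_JU_j^2\le C_\delta h^{-2}\Gamma,\qquad\sum_J|U_j|\le C_\delta h^{-3}\Gamma^{1/2}.
$$

The last bound gives $|v-u_i|\le C_\delta h\Gamma^{1/2}$. Differentiation gives

$$
S\,\partial_ev=4\sum_Jw_j\,e\cdot(x_j-x)\,U_j+2\,\partial_eb\sum_Jw_jU_j-(v-u_i)\,\partial_eS,
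$$

$$
\partial_eS=2\,\partial_eb\sum_Jw_j+4\sum_Jw_j\,e\cdot(x_j-x).
$$

Put $T=4\sum_Jw_j(e\cdot(x_j-x))^2$. Applying Cauchy–Schwarz to the first term of $S\,\partial_ev$, we obtain (10) with

$$
\omega_s(x,e)=\frac{\sqrt{8\beta\kappa_iT}}S+C_\delta\Big(\frac{|\partial_eb|}h+h\Big|\sum_Jw_j\,e\cdot(x_j-x)\Big|\Big)\le C_\delta|e| .
$$

3° Let $e$ be a flat unit vector at $x$, and take a subsequence as in Lemma 3. The value and gradient at $z=0$ of $b(x+hz)/h^2$ converge to those of

$$
b_\infty(z)=(1-\delta)\frac{\int q(z')\,\chi\big(|z-z'|^2/(\delta^4q(z'))\big)\,d\nu(z')}{\int\chi\big(|z-z'|^2/(\delta^4q(z'))\big)\,d\nu(z')}.
$$

This function is invariant along $e$, because $\nu$ and $q$ are. Hence $\partial_eb(x)/h\to0$. Proposition 2, applied with the constant $b_\infty(0)$, gives $h\sum_Jw_j\,e\cdot(x_j-x)\to0$ and $T/S\to1$. By (19), $\limsup_s\omega_s(x,e)\le1+C\delta$. □

### A.8. Proof of Theorem 1

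*Proof.* Put $k_s(x)=a_{i(x)}\kappa_{i(x)}$, and let $k=1$ in case (a). In both cases, Lemmas 2 and 4 give

$$
0<a_i\le\sqrt s,\qquad a_i\kappa_i\asymp1\ \text{on each }K,\qquad k_s\to k\quad\mu\text{-a.e.}\tag{20}
$$

We show that (20) implies $L^a\to\mathcal L_k$. The argument also applies along a subsequence.

Fix $y\in C_c(\mathbb R^n)$, and let $u,\sigma,g$ be as in (16). The vector $u^s=(I+L^a)^{-1}y$ minimizes $\Phi_s(f)=E_s(f)+\|f-y\|_s^2$. Its energy is bounded, and the maximum principle gives $|u^s_i|\le\|y\|_\infty$. Let $\Phi^*=\mathcal E_k(u)+\|g\|^2$ be the corresponding minimum for $\mathcal E_k$.

1° *Upper bound.* Let $f\in C_c^1(\Omega)$ be supported in a compact set $K_0\subset\Omega$, and let $K$ be a compact neighborhood of $K_0\cap\mathcal M$ in $\mathcal M\cap\Omega$. Only edges meeting $K_0$ contribute to $E_s(f)$. The long ones contribute $O(s^{-1/2})$, by Lemma 2(b) and (20). For the short ones, Lemma 1 and the uniform continuity of $\nabla f$ give

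$$
E_s(f)\le\int_Kk_s\,\nabla f^\top A_{i(x)}\nabla f\,d\mu+o(1).
$$

Let $\xi\in L^2(\mu;\mathbb R^n)$ be flat almost everywhere. The triangle inequality, Lemma 4(b) and dominated convergence yield

$$
\limsup_sE_s(f)^{1/2}\le\|\sqrt k\,\xi\|+C_{K_0}\|\nabla f-\xi\|.\tag{21}
$$

Given $\varepsilon>0$, the definition of $\mathcal G$ provides $f_0\in C_c^1(\mathbb R^n)$ with

$$
\int k|\nabla f_0|^2d\mu+\|f_0-y\|^2<\Phi^*+\varepsilon .
$$

After multiplying by $\zeta_m$ for large $m$, we may assume that $f_0\in C_c^1(\Omega)$. Choose $f_l\in C_c^1(\mathbb R^n)$ with $(f_l,\nabla f_l)\to(f_0,\xi_{f_0})$. Choose also $\zeta\in C_c^1(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\operatorname{supp}f_0$.

Then $(\zeta f_l,\nabla(\zeta f_l))\to(f_0,\zeta\xi_{f_0})$, and $\zeta\xi_{f_0}$ is flat almost everywhere by Lemma 4(a). Apply (21) to $f=\zeta f_l$ and $\xi=\zeta\xi_{f_0}$, with $K_0=\operatorname{supp}\zeta$. Use $\Phi_s(u^s)\le\Phi_s(\zeta f_l)$, and let $l\to\infty$ and then $\varepsilon\to0$. We obtain

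$$
\limsup_s\Phi_s(u^s)\le\Phi^*.\tag{22}
$$

2° *Lower bound.* Now take $\zeta=\zeta_m$ and $K=\mathcal M\cap\operatorname{supp}\zeta$. Let $v_s$ interpolate $u^s$ as in Lemma 5. After multiplying $v_s$ by a cutoff equal to $1$ near $K$, we may use $\zeta v_s$ in (16):

$$
\int g\zeta v_s\,d\mu=\int_K\zeta\,\sigma\cdot\nabla v_s\,d\mu+\int_Kv_s\,\sigma\cdot\nabla\zeta\,d\mu .\tag{23}
$$

Lemma 1 and (7) give $\int_Kk_s\Gamma_{i(x)}(u^s)\,d\mu\le(1+\eta)E_s(u^s)$. By (10) and (14), the left side of (23) is $\langle g\zeta,u^s\rangle_s+o(1)$. The last term of (23) is at most $\|y\|_\infty\|\sigma\|\|\nabla\zeta\|$. By (10), the first term on the right is at most

$$
\Big(\int_K\frac{\omega_s(x,\sigma(x))^2}{k_s(x)}\,d\mu\Big)^{1/2}\big((1+\eta)E_s(u^s)\big)^{1/2}.
$$

The integrand is dominated by $C_\delta|\sigma|^2$, and $\sigma$ is flat almost everywhere. Since $\int|\sigma|^2/k\,d\mu=\mathcal E_k(u)$, the reverse Fatou lemma bounds the upper limit of the first factor by $(1+C\delta)\mathcal E_k(u)^{1/2}$.

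By the strong law, $|\langle g(1-\zeta),u^s\rangle_s|\le\|y\|_\infty\|g(1-\zeta)\|+o(1)$. Let $s\to\infty$, then $\delta\to0$, and finally $m\to\infty$. This proves

$$
\langle g,u^s\rangle_s\le\mathcal E_k(u)^{1/2}E_s(u^s)^{1/2}+o(1).
$$

In particular, $E_s(u^s)\ge2\langle g,u^s\rangle_s-\mathcal E_k(u)-o(1)$.

3° *Resolvents.* Since $y=u+g$, the strong law and (16) give

$$
\|u^s-y\|_s^2=\|u^s-u\|_s^2-2\langle g,u^s\rangle_s+2\mathcal E_k(u)+\|g\|^2+o(1).
$$

Adding the bound from 2° gives $\Phi_s(u^s)\ge\|u^s-u\|_s^2+\Phi^*-o(1)$. By (22), $\|u^s-u\|_s\to0$. This is (3) for $F(\lambda)=1/(1+\lambda)$ and $y\in C_c(\mathbb R^n)$.

4° *General filters.* For a fixed bounded $F$, the strong law shows that the set of $y$ satisfying (3) is closed in $L^2(\mu)$. Thus 3° extends to all $y$.

The filters that satisfy (3) for all $y$ form an algebra closed under uniform limits. By the Stone–Weierstrass theorem, this algebra contains every continuous function with a finite limit at infinity. For any bounded continuous $F$, it therefore contains $F(\lambda)/(1+\lambda)$. Hence (3) holds for $F$ and all $y$ in the range of $(I+\mathcal L_k)^{-1}$. This range is dense, which completes the proof. □

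### A.9. Proof of Theorem 2

*Proof.* The forms $\mathcal E_k$ and $\mathcal E_1$ are comparable, so $\mathcal L_k$ has compact resolvent. Let $(\phi_l)$ be an orthonormal eigenbasis, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. By Theorem 1 and the strong law, almost surely for all $l,l'$,

$$
\|(I+L^a)^{-1}\phi_l-(1+\lambda_l)^{-1}\phi_l\|_s\to0,\qquad\langle\phi_l,\phi_{l'}\rangle_s\to\langle\phi_l,\phi_{l'}\rangle .
$$

Let $\lambda_m<\Lambda<\lambda_{m+1}$, and let $P_s$ be the spectral projection of $L^a$ onto $[0,\Lambda]$. The first limit implies that $\|P_s\phi_l-\phi_l\|_s\to0$ for $l\le m$, and that $\|P_s\phi_l\|_s\to0$ for $l>m$. In particular, $\operatorname{rank}P_s\ge m$ eventually.

Suppose that the rank exceeds $m$ infinitely often. Choose unit vectors $u^s$ in the range of $P_s$ that are orthogonal to the sampled $\phi_1,\dots,\phi_m$. Then $E_s(u^s)\le\Lambda$, and $\langle u^s,\phi_l\rangle_s\to0$ for every $l$.

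Apply Lemma 5 with $K=\mathcal M$ and a fixed $\delta$. The interpolants satisfy $\mathcal E_1(v_s)\le C$, $\|v_s-u^s_{i(\cdot)}\|\to0$ and $\|v_s\|\to1$. Since the resolvent is compact, a subsequence converges in $L^2(\mu)$ to a unit vector. By (14), this vector is orthogonal to every $\phi_l$, which is impossible.

Thus $\operatorname{rank}P_s=m$ eventually, which gives (b). Varying $\Lambda$ gives (a). □

### A.10. Proof of Proposition 3

*Proof of (a).* Let $\mathcal S=\bigcup_{m\ge1}[4^m,2\cdot4^m)\cap\mathbb N$. Let $\mu_0$ be the law of $\sum_{l\in\mathcal S}b_l2^{-l}$, where the $b_l$ are independent fair bits. Let $\mu$ be the product of Lebesgue measure on $[0,1]$ and $\mu_0$. Uniformly on its support,

$$
\mu(B(x,2^{-l}))\asymp2^{-l-|\mathcal S\cap[1,l]|}.
$$

So $\mu$ is doubling and atomless. The sample size $s=2^{5l+|\mathcal S\cap[1,l]|}$ gives $h(x)\asymp2^{-l}$.

First take $l=3\cdot4^m$. The support of $\mu_0$ consists of clusters whose diameters are $o(2^{-l})$ and whose mutual distances, divided by $2^{-l}$, tend to infinity. At almost every $x$, each limit $\nu$ in Lemma 3 is therefore a multiple of Lebesgue measure on a line.

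Next take $l=3\cdot4^m/2$. On each occupied dyadic interval of level $4^m-1$, the measure $\mu_0$ gives equal mass to all subintervals of level $2\cdot4^m-1$. By the Borel–Cantelli lemma, almost every point is eventually farther than $m2^{-l}$ from the endpoints of the larger interval. Thus each $\nu$ is a multiple of planar Lebesgue measure.

By (17), condition (20) holds for $a_i=1$ along these two subsequences, with $k=\alpha/10$ and $k=\alpha/12$ respectively. Section A.8 gives the two limits. Finally, integration by parts in the first coordinate shows that $\cos(\pi x^{(1)})$ is an eigenfunction of $\mathcal L_1$ with eigenvalue $\pi^2$. Hence $\mathcal L_1\ne0$. □

*Proof of (b).* 1° Put $p=0.98$ and $\varepsilon_m=10^{-m}$ for $m\ge1$. Let the density $\rho$ be proportional to the function that equals $|x-3\varepsilon_m|^p$ on each interval $(2\varepsilon_m,4\varepsilon_m)$, and $1$ elsewhere on $[-1,1]$. It is locally doubling away from $0$.

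We have $\int_{-1}^1\rho^{-1}dx<\infty$. For $C^1$ functions and $x<x'$,

$$
|f(x)-f(x')|\le\|f'\|\Big(\int_x^{x'}\rho^{-1}\Big)^{1/2}.
$$

So every function of finite energy has a continuous representative. For $y=\mathbf 1_{\{x>0\}}$, it follows that $(I+\mathcal L_k)^{-1}y\ne y$ for every $k$. We show that both graph resolvents of $y$ tend to $y$ along a subsequence.

2° Write $\varepsilon=\varepsilon_m$, $\ell=\varepsilon^{1.05}$ and $\ell'=\ell^2/\varepsilon=\varepsilon^{1.1}$. Take $s=\lceil A\ell^{-5}\rceil$, with $A$ a large constant. Let $H=[\varepsilon,2\varepsilon]\cup[4\varepsilon,5\varepsilon]$. Call a node *heavy* if it lies in $H$, *light* if it lies in $(2\varepsilon,4\varepsilon)$, and *central* if it lies within $\ell'$ of $3\varepsilon$.

By Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $m$:

- every subinterval of $H$ of length $\omega\ge\ell^2/12$ contains $\asymp s\omega$ nodes;
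- there are at most $Cs\varepsilon^{1+p}\le Cs\ell'$ light nodes;
- there are at most $Cs(\ell')^{1+p}$ central nodes.

Put $t_i=\operatorname{dist}(x_i,H)$. We claim that $r_i\le t_i^2+\ell^2$ for all $i$. Let $\omega=\ell^2/(4(t_i+\ell))$. Some subinterval of $H$ of length $\omega$ lies within squared distance $t_i^2+\ell^2/2$ of $x_i$. If the claim failed, (4) would give

$$
\theta\ge c(t_i^2+\ell^2)\,\ell^2s\omega\ge c'A,
$$

which is false for large $A$. Thus every edge satisfies

$$
|x_i-x_j|^2<t_i^2+t_j^2+2\ell^2.\tag{24}
$$

3° By (24), every neighbor of a light node is either light, or heavy and within $2\ell$ of $(2\varepsilon,4\varepsilon)$. For a central node, $2\ell$ can be replaced by $2\ell'$. Hence light nodes have at most $Cs\ell$ neighbors, and central nodes have at most $Cs\ell'$. Again by (24), the heavy nodes just described have at most $Cs\ell$ neighbors.

If node $i$ has $m_i$ neighbors, Cauchy–Schwarz gives $1/\kappa_i\le8m_i/(\beta\deg_i^2)\le Cr_i^2m_i$. For both choices of $a$, we therefore have

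$$
a_i\le C(\varepsilon/\ell)^4\ \text{ (light)},\qquad a_i\le C(\varepsilon/\ell)^3\ \text{ (central)},\qquad a_i\le C\ \text{ (those heavy nodes)}.
$$

By (24), an edge crossing the point $3\varepsilon$ joins either two light nodes, or a central node and a heavy node. An edge of the first kind has weight at most $C\varepsilon^2$. For an edge of the second kind, the central endpoint has $r_i\ge\varepsilon^2-\ell^2$, and hence degree at most $C\varepsilon^{-2}$. For $f=\mathbf 1_{\{x>3\varepsilon\}}$, this gives

$$
E_s(f)\le\frac Cs\Big[(s\varepsilon^{1+p})^2\varepsilon^2\Big(\frac\varepsilon\ell\Big)^4+s(\ell')^{1+p}\varepsilon^{-2}\Big(\frac\varepsilon\ell\Big)^3\Big]\le C\big(\varepsilon^{0.51}+\varepsilon^{0.028}\big)\to0 .
$$

Also $\|f-y\|_s\to0$, by the Glivenko–Cantelli theorem. Therefore

$$
\|(I+L^a)^{-1}y-y\|_s^2\le E_s(f)+\|f-y\|_s^2\to0
$$

along this subsequence. By 1°, (3) fails for every $\mathcal L_k$. □
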